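# Robust Learning of Overlapping Classes under Non-Uniform Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric losses tolerate label noise whose rate varies with the input, provided wrong labels are chosen uniformly. The standard guarantee is exact only when the classes do not overlap, and it concerns a global minimizer that may be hard to find. In this paper we determine what can be learned efficiently under such noise when the classes overlap. We reduce the problem to online least squares. The reduction learns the line joining the clean posterior to the uniform distribution at the noise-free rate, for arbitrary inputs and arbitrary unknown noise rates. For linear and kernel models it runs in polynomial time. With $k$ classes, the line determines the Bayes class wherever that class has probability above $2/k$. For nondegenerate softmax regression with $k\ge3$, it determines all the parameters. We then prove a converse: even under arbitrarily little noise, efficient statistical query algorithms cannot distinguish posteriors on a common line. In particular, $2/k$ is a sharp computational threshold for noise tolerance.

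## 1 Introduction

Large training sets contain wrong labels, and the errors are seldom spread evenly. Some inputs are labelled carefully and others almost at random. The dependence of the error rate on the input can be far more complicated than the classifier one wants to learn.

Ghosh, Kumar and Sastry [1] model this by *simple non-uniform noise*: the label of $x$ is changed with probability $\eta_x$ to a uniformly chosen other class. They show that a symmetric loss, such as mean absolute error (MAE), tolerates this noise if its minimum clean risk $\rho$ is zero. Otherwise they bound the clean risk of the noisy minimizer by $\rho/\beta$, where $\beta=1-k\eta_{\max}/(k-1)$.

Their paper points to two limitations. The zero-risk condition is restrictive: when classes overlap, $\rho$ stays positive however good the model is. Also, MAE is slow to optimize. For two classes the second difficulty is intrinsic. The model is then Massart noise, under which optimal classification is hard even for halfspaces [9, 10].

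We show that more classes make the problem easier. Noise moves the posterior $\pi(x)$ toward the uniform distribution by an arbitrary amount, but it leaves the line through the two points unchanged. For two classes this line carries no information. For three or more, we prove the following.

1. **The line can be learned at the least-squares rate.** With $d$ features and $n$ examples, a recursive least-squares algorithm has mean squared error
$$\frac{\text{approximation error}}{\beta}+O\Big(\frac{d\log n}{\beta^2n}\Big).$$
The Bayes risk, the number of classes and the complexity of $\eta_x$ do not appear (Theorems 1–3).

2. **The line gives classifiers and probabilities.** It determines the Bayes class when $\max_i\pi_i(x)>2/k$. It determines $\pi(x)$ if, in addition, some class is impossible at $x$. It also identifies a nondegenerate softmax model (Theorems 4 and 5).

3. **Nothing finer can be learned efficiently.** Apart from tangent cases, a decision about the posterior is efficiently learnable by statistical queries exactly when it depends only on the line (Theorem 6).

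### 1.1 Related Work

Many robust losses build on the symmetry condition of [1]; see, for example, [2, 3]. Their guarantees concern exact risk minimizers. For two classes, calibrated symmetric losses cannot recover class probabilities [4].

Zhu, Zhang, Gangrade and Scott [5] show that simple non-uniform noise is precisely the noise that preserves the Bayes classifier for every clean distribution. A consistent estimate of the noisy posterior therefore gives a consistent classifier; see also [6]. However, that approach has to approximate the function $\eta_x$. Minimizing the 0–1 loss avoids this, but is computationally hard.

For two classes, efficient distribution-free algorithms reach the error corresponding to the largest allowed noise rate, rather than the Bayes error [8, 9]. For three classes, even known class-conditional noise can make linear classification hard [11]. Recent efficient multiclass algorithms handle adversarial labels, but assume Gaussian or log-concave inputs and are only approximately optimal [12, 13]. We know of no earlier efficient, distribution-free method that attains noise-free regression rates for overlapping classes under arbitrary input-dependent noise rates.

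Several ingredients come from earlier work. Our loss is the cosine loss [14] with centred labels, which is a normalized multiclass unhinged loss [3, 7]. Updates orthogonal to the current estimate go back to Krasulina [15]. The potential arguments follow those for the perceptron and for online ridge regression [16, 17]. Orthogonalization is used against an *additive* adversarial nuisance in [18]. The lower bound combines the Chebyshev approximation of a conjunction [20] with the method of hiding a resilient function in a random set of coordinates [21].

## 2 Preliminaries and Problem Statement

### 2.1 Label Noise

Let $\pi(x)$ be the vector of clean class probabilities at $x$. Put $u=(1/k,\dots,1/k)$ and $F(x)=\pi(x)-u$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

The noise rate $\eta_x$ is an arbitrary function of $x$. Given $x$, it does not depend on the clean label. Put $\beta_x=1-k\eta_x/(k-1)$ and assume $\beta_x\ge\beta>0$. No algorithm below needs to know $\beta$.

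The noisy label $\hat y$ has law $u+\beta_xF(x)$. Hence the centred label $z=e_{\hat y}-u$ satisfies
$$\mathbb E[z\mid x]=\beta_xF(x),\qquad |z|\le1.\tag{1}$$
Also $|F(x)|\le1$.

### 2.2 Learning the Line

For $v\in\mathbb R^k$, let
$$A(v)=I-vv^\top/|v|^2,\qquad A(0)=I.$$
Thus $|A(v)F|$ is the distance from $F$ to the span of $v$.

In round $t=1,\dots,n$, the learner sees $x_t$, outputs $v_t$, and then receives $z_t$. The input $x_t$ and its noise level $\beta_t\in[\beta,1]$ may be chosen by an adversary who knows the past. We write
$$F_t=F(x_t),\qquad A_t=A(v_t),\qquad \delta_t=|A_tF_t|.$$
The *line error* of the learner and the *approximation error* of a function $g$ are
$$\mathcal E=\frac1n\,\mathbb E\sum_t\delta_t^2,\qquad \rho(g)=\frac1n\,\mathbb E\sum_t|F_t-g(x_t)|^2.$$

For iid data, $\rho(g)$ is the excess clean squared-error risk of $u+g$. In that case, let $\hat v$ be the predictor used in a uniformly random round. At a fresh input it satisfies $\mathbb E|A(\hat v(x))F(x)|^2=\mathcal E$.

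## 3 Theoretical Results

Consider the loss
$$L(v,y)=1-\frac{\langle v,e_y-u\rangle}{|v|}.$$
It is symmetric in the sense of [1], since $\sum_yL(v,y)=k$. Its gradient is $-A(v)(e_y-u)/|v|$.

Let $\phi$ be a feature map with $|\phi(x)|\le1$, and write $\phi_t=\phi(x_t)$. Stochastic gradient descent on $L$ with step size $|v_t|$ is
$$W_0=0,\qquad v_t=W_{t-1}\phi_t,\qquad W_t=W_{t-1}+A_tz_t\phi_t^\top.\tag{2}$$
Theorem 1 analyses this update. Theorem 2 gives the general reduction, and Theorem 3 uses it to obtain the fast rate.

**Theorem 1.** *Let $W$ be any matrix and $c\ge1$ any function of $x$. Put $r_t=W\phi_t-c(x_t)F_t$. Then update (2) satisfies*
$$\mathcal E\le\frac1{\beta n}\,\mathbb E\sum_t|r_t|^2+\frac{2\|W\|}{\beta\sqrt n}.$$

**Proof.** Each update is orthogonal to the current matrix, because
$$\langle W_{t-1},A_tz_t\phi_t^\top\rangle=\langle v_t,A_tz_t\rangle=0.$$
Therefore $\|W_n\|^2\le n$. By (1), the conditional expectation of $\langle W_t-W_{t-1},W\rangle$ is
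$$\beta_t\langle A_tF_t,\,c(x_t)F_t+r_t\rangle\ge\beta_t(\delta_t^2-\delta_t|r_t|)\ge\tfrac12(\beta\delta_t^2-|r_t|^2).$$
Sum over $t$ and use $\langle W_n,W\rangle\le\sqrt n\,\|W\|$. ∎

**Remark 1.** The bound does not involve the dimension, and (2) can be run with any kernel.

The factor $c$ allows unnormalized models. For example, let $\pi$ be the softmax of logits $s_i=w_i\cdot x$, with $|x|\le1$, $|w_i|\le B$ and $\sum_iw_i=0$. Take $c=\frac1k\sum_ie^{s_i}\ge1$. Then $cF$ is the centred version of $(e^{s_i}/k)_i$. For the kernel $e^{B(x\cdot x'-1)}$, each $e^{s_i}$ has norm at most $e^B$. Hence $\mathcal E\le2e^B/(\beta\sqrt n)$ for every input distribution.

We now give the reduction. Take any online learner. After it predicts $v_t$, charge it the convex quadratic loss
$$\ell_t(w)=|A_t(w-z_t)|^2.\tag{3}$$
This is squared error with the direction of the learner's own prediction removed. The learner's regret against a function $g$ is
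$$\mathrm{Reg}(g)=\sum_t\big(\ell_t(v_t)-\ell_t(g(x_t))\big).$$

**Theorem 2.** *For every online learner and every function $g$,*
$$\mathcal E\le\frac{\rho(g)}\beta+\frac{\mathbb E\,\mathrm{Reg}(\beta g)}{\beta^2n}.$$

**Proof.** Write $g_t=g(x_t)$. Since $A_tv_t=0$,
$$\ell_t(v_t)-\ell_t(\beta g_t)=2\beta\langle A_tz_t,A_tg_t\rangle-\beta^2|A_tg_t|^2.$$
Use (1) and the identity $2\langle a,b\rangle=|a|^2+|b|^2-|a-b|^2$. The conditional expectation of the right side is
$$\beta\beta_t\big(\delta_t^2-|A_t(F_t-g_t)|^2\big)+\beta(\beta_t-\beta)|A_tg_t|^2.$$
This is at least $\beta^2\delta_t^2-\beta|F_t-g_t|^2$. Summing over $t$ proves the claim. ∎

**Remark 2.** The factor $1/\beta$ is the same as in [1, Theorem 2]. There it multiplies the whole minimum risk. Here it multiplies only the approximation error, which is zero for a correct model however much the classes overlap.

For linear models we apply the reduction to ridge regression. Fix $\lambda>0$, predict $v_t=W_{t-1}\phi_t$, and set
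$$W_t=\arg\min_W\ \lambda\|W\|^2+\sum_{s\le t}|A_s(W\phi_s-z_s)|^2.\tag{4}$$

**Theorem 3.** *Let $\Gamma=\log\det\big(I+\lambda^{-1}\sum_t\phi_t\phi_t^\top\big)$. For every $W$, algorithm (4) satisfies*
$$\mathcal E\le\frac{\rho(W\phi)}\beta+\frac{\lambda\|W\|^2}n+\frac{2\,\mathbb E\,\Gamma}{\beta^2n}.$$
*With $d$ features, $\Gamma\le d\log(1+n/(\lambda d))$, and each round takes $O(k^3d^2)$ arithmetic operations.*

**Proof.** Identify $W$ with a vector $w\in\mathbb R^{kd}$, and define $\Phi_t$ by $\Phi_tw=W\phi_t$. Put
$$V_t=\lambda I+\sum_{s\le t}\Phi_s^\top A_s\Phi_s,\qquad b_t=\Phi_t^\top A_tz_t,$$
$$J_t(w)=\lambda|w|^2+\sum_{s\le t}\big(\ell_s(\Phi_sw)-\ell_s(v_s)\big).$$
The iterate $w_t$ minimizes $J_t$, and $J_0(w_0)=0$. Since $A_t\Phi_tw_{t-1}=0$,
$$J_t(w_{t-1}+h)=J_{t-1}(w_{t-1})+h^\top V_th-2b_t^\top h.$$
Thus $w_t=w_{t-1}+V_t^{-1}b_t$, and the minimum decreases by $b_t^\top V_t^{-1}b_t$ in round $t$. It follows that
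$$\mathrm{Reg}(W\phi)=\lambda|w|^2-J_n(w)\le\lambda\|W\|^2+\sum_tb_t^\top V_t^{-1}b_t.\tag{5}$$

We show that the last sum is at most $2\Gamma$. The usual determinant argument would give $k\Gamma$. Put
$$\Sigma_t=\lambda I+\sum_{s\le t}\phi_s\phi_s^\top,\qquad U_t=\lambda I+\sum_{s\le t}\Phi_s^\top\Phi_s=I_k\otimes\Sigma_t.$$
Extend $V$, $U$ and $\Sigma$ to real times by linear interpolation. For $\tau\in(t-1,t)$, let
$$a_\tau=\phi_t^\top\Sigma_\tau^{-1}\phi_t=\tfrac{d}{d\tau}\log\det\Sigma_\tau.$$
We use the following facts:

- $\Phi_tU_\tau^{-1}\Phi_t^\top=a_\tau I_k$;
- $V_\tau\preceq V_t$ and $V_\tau\preceq U_\tau$;
- $b_tb_t^\top\preceq\Phi_t^\top A_t\Phi_t=\dot V_\tau$, because $|z_t|\le1$;
- $\operatorname{tr}A_t\ge k-1$.

They give
$$\begin{aligned}
b_t^\top V_t^{-1}b_t&\le b_t^\top U_\tau^{-1}b_t+b_t^\top(V_\tau^{-1}-U_\tau^{-1})b_t\\
&\le a_\tau+\operatorname{tr}\big((V_\tau^{-1}-U_\tau^{-1})\dot V_\tau\big)\\
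&\le\tfrac d{d\tau}\log\det V_\tau-(k-2)a_\tau.
\end{aligned}$$
Integrating over $[0,n]$,
$$\sum_tb_t^\top V_t^{-1}b_t\le\log\det(V_n/\lambda)-(k-2)\Gamma\le2\Gamma,$$
since $\log\det(V_n/\lambda)\le\log\det(U_n/\lambda)=k\Gamma$.

Now apply (5) to $\beta W$ and use Theorem 2. The bound on $\Gamma$ follows from the AM–GM inequality for eigenvalues. Each round changes $V_t$ by a matrix of rank at most $k$, so the Woodbury formula gives the running time. ∎

**Remark 3.** The proof takes place in the span of the observed features, so it also covers kernels. Up to the factors of $\beta$ and a constant, the bound is the usual one for online ridge regression on clean labels [16, 17].

For fixed $k\ge3$, the rate is optimal up to the logarithm, even under known uniform noise. Take $d$ equally likely orthonormal feature vectors. At each one, let $F$ be one of
$$\tfrac1{4k}(e_1+e_2-2e_3)\pm\epsilon(e_1-e_2),\qquad \epsilon\le\tfrac1{4k}.$$
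Every line through the origin is at distance at least $\epsilon$ from one of these two vectors. The two label laws have divergence at most $8k\beta^2\epsilon^2$. Assouad's lemma therefore gives $\mathcal E=\Omega(d/(k\beta^2n))$ for $n\ge2kd/\beta^2$.

**Remark 4.** The reduction extends to other structured noise. Suppose the label has law $T_t\pi(x_t)$, where $T_t$ is chosen arbitrarily from a known family $\mathcal T$. Suppose every $T\in\mathcal T$ satisfies $\langle Tw,w\rangle\ge\beta|w|^2$ for all $w$.

Let $A(v)$ project onto the orthogonal complement of the smallest $\mathcal T$-invariant subspace containing $v$, and use $e_{\hat y}$ in place of $z$ in (3). Invariance gives $AT=ATA$. The expected regret against $\beta\pi$ in one round is then
$$2\beta\langle TA\pi,A\pi\rangle-\beta^2|A\pi|^2\ge\beta^2|A\pi|^2.$$
So a low-regret learner finds an invariant subspace that nearly contains the clean posterior. For example, suppose labels are resampled within a superclass at one input-dependent rate and among all classes at another. These subspaces then have dimension at most three, whatever $k$ is.

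### 3.1 Some Consequences for Neural Networks

Theorems 1 and 3 give efficient algorithms for a network's last layer and for the kernels of wide networks. For a general architecture, Theorem 2 gives the following statistical guarantee.

**Corollary 1.** *Let $\mathcal Q$ be a class of maps into the probability simplex. Suppose it has a $1/n$-net of size $M$ for the distance $\sup_x|q(x)-q'(x)|$. Then some learner achieves*
$$\mathcal E\le\frac1\beta\inf_{q\in\mathcal Q}\rho(q-u)+\frac{8\log(nM)+8}{\beta^2n}.$$

**Proof.** Use as experts the functions $\frac jn(q-u)$, with $q$ in the net and $1\le j\le n$. They take values in the unit ball. On that ball, $\ell_t$ is $4$-Lipschitz and $e^{-\ell_t/8}$ is concave. For such losses, the exponentially weighted average has regret at most $8\log(nM)$ against every expert [17, Section 3.3]. Every function $\beta(q-u)$ with $q\in\mathcal Q$ is within $2/n$ of an expert, which adds at most $8$ to the regret. Apply Theorem 2. ∎

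Consider softmax ReLU networks of depth $H$ with $P$ bounded weights and bounded inputs. For these, $\log M=O(PH\log(nP))$. The network has to approximate only the clean posterior, and spends no capacity on $\eta_x$. The learner in Corollary 1 need not be efficient.

## 4 Classification and Calibration

We now decode a line. Let $\mathrm{pred}(v)$ be an index $j$ maximizing $|v_j|$.

To estimate probabilities, change the sign of $v$ if necessary so that $v_j\ge0$. Subtract the smallest coordinate from every coordinate, and normalize the sum to one. Call the result $\hat\pi$, and put $\hat\pi=u$ if the sum is zero.

**Theorem 4.** *Let $\delta=|A(v)(\pi-u)|$ and $j=\mathrm{pred}(v)$. Then $\pi_{\max}-\pi_j\le2\delta+2/k$. If $\pi_{\max}>2/k+2\delta$, then*
$$\pi_{\max}-\pi_j\le2\delta,\qquad \|\hat\pi-\pi\|_1\le4k\delta+2k\pi_{\min}.$$

**Proof.** Let $y$ be a most probable class, and let $G$ be the projection of $F=\pi-u$ on the span of $v$. Each coordinate of $G$ is within $\delta$ of the corresponding coordinate of $F$. Also $|G_j|\ge|G_y|$.

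Suppose $G_j\le0$. Then $G_y+G_j\le0$, so $\pi_y+\pi_j\le2/k+2\delta$. This proves the first claim in this case. It also shows that this case cannot occur when $\pi_{\max}>2/k+2\delta$.

Suppose $G_j>0$. Then $G_j\ge G_y$, so $\pi_y-\pi_j\le2\delta$.

Finally, assume $\pi_{\max}>2/k+2\delta$, so that $G_j>0$. Put $w=G-(\min_iG_i)\mathbf 1$. Each $w_i$ is within $2\delta$ of $\pi_i-\pi_{\min}$. Hence $w\ne0$, $\hat\pi=w/\|w\|_1$, and $\|w-\pi\|_1\le2k\delta+k\pi_{\min}$. Normalizing $w$ at most doubles this distance. ∎

**Remark 5.** For iid data, the excess clean 0–1 risk of $\mathrm{pred}\circ\hat v$ is always at most $2\sqrt{\mathcal E}+2/k$. If $\pi_{\max}\ge2/k+\gamma$ everywhere, Markov's inequality improves this to
$$2\sqrt{\mathcal E}+\frac{8\mathcal E}{k\gamma^2}.$$
No margin between the best two classes is needed. With 100 classes, the condition asks only that the best class have probability a little above $0.02$. If the best class also leads the second by $\gamma$, the classifier disagrees with the Bayes rule with probability at most $4\mathcal E/\gamma^2$.

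The term involving $\pi_{\min}$ reflects a real ambiguity. At a single input, a uniform component of $\pi$ looks exactly like noise.

### 4.1 Consistency of Softmax Regression

A parametric model can remove this ambiguity. Let $\pi_\theta$ be the softmax of affine functions $s_1,\dots,s_k$ with coefficient vector $\theta$, normalized by $s_k=0$. Let $\Theta$ be a compact set of parameters. Assume that for each $\theta\in\Theta$, the gradients of the $s_i$ span a space of dimension at least two. This requires $k\ge3$.

**Theorem 5.** *Suppose the data are iid and the inputs are bounded, with a density bounded below on a known ball $\mathcal B$. Suppose $\pi=\pi_\theta$ for some $\theta\in\Theta$. There is an estimator with*
$$\mathbb E|\hat\theta-\theta|^2=O\Big(\frac{\log n}{\beta^2n}\Big),$$
*uniformly over $\theta$ and over all noise functions.*

**Proof.** Write $F_\theta=\pi_\theta-u$. We first show that, for all $\theta,\theta'\in\Theta$,
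$$|\theta-\theta'|^2\le C\int_{\mathcal B}|F_\theta\wedge F_{\theta'}|^2\,dx.\tag{6}$$
The $i$th coordinate of $F_\theta$ minus the $k$th is $(e^{s_i}-1)/\sum_le^{s_l}$. So, on $\mathcal B$, each of the functions
$$D_{ij}=(e^{s_i}-1)(e^{s'_j}-1)-(e^{s_j}-1)(e^{s'_i}-1)$$
is bounded by a constant times $|F_\theta\wedge F_{\theta'}|$. Choose $i,j$ so that $a=s_i$ and $b=s_j$ have independent gradients.

*If all the functions $D$ vanish on $\mathcal B$, then $\theta'=\theta$.* By analyticity they vanish everywhere. Restricting $D_{ij}$ to $\{a=0\}$ shows that $s'_i$ vanishes there, so $s'_i=pa$ for some $p$. Likewise $s_j'=qb$. Therefore
$$\frac{e^{pa}-1}{e^a-1}=\frac{e^{qb}-1}{e^b-1}.$$
Since $a$ and $b$ vary independently, both sides equal a constant $c$. Comparing Taylor coefficients gives $p=p^2=c$, so $c$ is $0$ or $1$. The identities $D_{il}=0$ now give $e^{s_l'}-1=c(e^{s_l}-1)$ for all $l$. As $0\notin\Theta$, we have $c=1$ and $\theta'=\theta$.

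*The derivative of $D$ with respect to $\theta'$ is injective at $\theta'=\theta$.* A direction in its kernel consists of affine functions $\dot s_l$ satisfying
$$(e^{s_i}-1)e^{s_l}\dot s_l=(e^{s_l}-1)e^{s_i}\dot s_i\quad\text{for all }l.$$
These identities extend to complex $x$. Taking $l=j$ shows that $\dot s_i$ vanishes on the two parallel hyperplanes $a=0$ and $a=2\pi\sqrt{-1}$. Hence $\dot s_i=0$, and then every $\dot s_l=0$.

If (6) failed, there would be pairs with $\|D\|_{L^2(\mathcal B)}/|\theta-\theta'|\to0$. Pass to a subsequence along which both parameters and their normalized difference converge. Distinct limits contradict the first claim, and equal limits contradict the second. This proves (6).

Now take $\hat v$ from Corollary 1, with $\log M=O(\log n)$. Let $\hat\theta$ minimize $\int_{\mathcal B}|A(\hat v(x))F_{\theta'}(x)|^2dx$ over $\theta'\in\Theta$. Vectors $F,F'$ of norm at most one satisfy
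$$|F\wedge F'|\le|A(v)F|+|A(v)F'|.$$
Combining this with (6), the minimality of $\hat\theta$ and the density bound gives $\mathbb E|\hat\theta-\theta|^2=O(\mathcal E)$. ∎

**Remark 6.** No anchor points or repeated labels are used. For two classes, no estimator is consistent. Indeed, for $\beta\le c<1$, the ratio $\tanh(cs/2)/\tanh(s/2)$ lies in $[c,1]$. So the clean model with logit $cs$ is a noisy version of the model with logit $s$.

## 5 Limits of Efficient Noise Tolerance

We finally ask whether an efficient learner can recover more than the line. Fix $\beta\in(0,1)$ and disjoint nonempty compact subsets $\Pi_1,\dots,\Pi_l$ of the simplex, with $l\ge2$. These sets specify a decision to be made about the posterior.

In the associated *decision problem*, the data are iid and the model is exact:
$$F(x)=W\phi(x),\qquad \phi(x)\in\mathbb R^d,\qquad |\phi(x)|\le1,\qquad \|W\|^2\le d.$$
Every $\pi(x)$ lies in one of the sets. The error of a hypothesis $h$ is $\Pr[\pi(x)\notin\Pi_{h(x)}]$. Without noise, least squares solves every such problem efficiently.

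A statistical query algorithm [19] obtains expectations of functions $q(x,\hat y)\in[-1,1]$ up to an additive tolerance. This model includes gradient descent with approximate population gradients, for any architecture and loss with bounded gradients.

**Theorem 6.**

*(a) Suppose no line through $u$ meets two of the sets. Then expected error $\epsilon$ is achievable in polynomial time from*
$$O\Big(\frac d{\beta^2\epsilon}\log\frac2{\beta\epsilon}\Big)$$
*examples. The implied constant depends on the sets.*

*(b) Suppose a line through $u$ contains a segment of positive length of one set and a point of another. Then for every $C>0$ there is a constant $\epsilon>0$ with the following property. Along an infinite sequence of dimensions $d$, every algorithm making at most $d^C$ queries of tolerance $d^{-C}$ has, on some instance, probability $o(1)$ of achieving error $\epsilon$.*

**Proof.** (a) By compactness, there is $\kappa>0$ such that
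$$\max\{|A(v)(q-u)|,\ |A(v)(q'-u)|\}\ge3\kappa$$
for all $v$ and all $q,q'$ in different sets. Fix a finite $\kappa$-net inside each set. Given $v$, choose the set containing the net point $q$ that minimizes $|A(v)(q-u)|$. This choice is correct whenever $|A(v)F(x)|<\kappa$. The expected error is therefore at most $\mathcal E/\kappa^2$. Apply Theorem 3 with $\lambda=1$.

(b) Relabel the sets and shorten the segment as needed. We obtain a vector $f$, a number $b\ne1$, and $\tau\in(0,1)$ such that
$$u+cf\in\Pi_1\ \text{ for }|c-1|\le\tau,\qquad u+bf\in\Pi_2.$$
We may take $\tau$ small enough that $\beta_0=(1-\tau)/(1+\tau)$ satisfies $\beta_0^2\ge\beta$. Put $\tau'=\tau/|b-1|$.

Let $x$ be uniform on $\{-1,1\}^N$. For a set $S$ of $m$ coordinates, let $C_S$ be the subcube on which they all equal $1$. We construct two functions that equal $1$ on $C_S$ and have absolute value at most $\tau'$ elsewhere. One has low degree, and the other has only high-degree terms.

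*The low-degree function.* Let $j(x)$ count the coordinates in $S$ equal to $-1$. Let $T_r$ be the Chebyshev polynomial of degree $r=\lceil\sqrt{m/\tau'}\rceil$, and put
$$a_S(x)=T_r\Big(\frac{m-j(x)}{m-1}\Big)\Big/\,T_r\Big(\frac m{m-1}\Big).$$
Off $C_S$, the numerator has absolute value at most $1$. The denominator is at least $1+r^2/(m-1)\ge1/\tau'$.

*The high-degree function.* Write $\chi_U(x)=\prod_{i\in U}x_i$. Let $h_S$ be the average of $\chi_U$ over all $U\subseteq S$ with $|U|\ge m/4$. Off $C_S$, the sum over all $U\subseteq S$ is zero. The omitted sets form a fraction at most $e^{-m/8}$, by Hoeffding's inequality. Hence $|h_S|\le\tau'$ off $C_S$ once $m$ is large.

Fix such an $m$, also large enough that $m/4>3Cr$. Put $\epsilon=2^{-m}/3$, and let $N\to\infty$.

*The instance.* The features are $\chi_U/\sqrt d$ for all $U$ with $|U|\le r$, so $d\le(N+1)^r$. The clean posterior is given by
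$$F(x)=\big(1+(b-1)a_S(x)\big)f.$$
The posterior lies in $\Pi_2$ on $C_S$ and in $\Pi_1$ elsewhere. The function $F$ is linear in the features, and Parseval's identity gives $\|W\|^2=d\,\mathbb E|F|^2\le d$.

Set $\beta_x=\beta_0$ on $C_S$. Elsewhere, set
$$\beta_x=\beta_0\,\frac{1+(b-1)h_S(x)}{1+(b-1)a_S(x)}\in[\beta_0^2,1].$$
This is admissible noise. At every $x$, the noisy label has law
$$u+\beta_0f+\beta_0(b-1)h_S(x)f.\tag{7}$$

*The queries.* Compare (7) with the null distribution in which the label is independent of $x$ and has law $u+\beta_0f$. For a query $q$, the two expectations differ by $\mathbb E[h_S\bar q]$, where
$$\bar q(x)=\beta_0(b-1)\sum_yf_y\,q(x,y).$$
Since $(b-1)f$ is a difference of probability vectors, $|\bar q|\le2$.

Choose $S$ uniformly at random. Then $\Pr[U\subseteq S]\le(m/N)^{|U|}$. Jensen's inequality and Parseval's identity give
$$\mathbb E_S\big(\mathbb E[h_S\bar q]\big)^2\le\sum_{|U|\ge m/4}\Pr[U\subseteq S]\,\big(\mathbb E[\chi_U\bar q]\big)^2\le4(m/N)^{m/4}.$$

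Fix the algorithm's random choices, and answer its queries with their null expectations. By Markov's inequality and a union bound, all these answers are valid except for a fraction
$$4d^{3C}(m/N)^{m/4}=o(1)$$
of the sets $S$.

The resulting hypothesis does not depend on $S$. Distinct subcubes $C_S$ differ on a set of measure at least $2^{-m}>2\epsilon$. So the hypothesis has error at most $\epsilon$ for at most one $S$. Averaging over the algorithm's random choices completes the proof. ∎

**Remark 7.** Part (a) also holds with polynomially many statistical queries. Run (2) with estimates of the population mean of each update. If each estimate has error at most $\xi$ in norm, then $\|W_n\|\le\sqrt n+n\xi$. The bound of Theorem 1 grows by at most $4\xi\|W\|/\beta$. Thus both sides of the dichotomy hold in the same computational model.

**Corollary 2.** *Fix any positive noise bound $\eta_{\max}<(k-1)/k$, and fix $0<\gamma<1/k$. In the exact linear model, suppose the Bayes class always has probability at least $\alpha\le1$ and leads every other class by $\gamma$.*

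- *If $\alpha>2/k$, the Bayes rule can be learned to disagreement $\epsilon$ in polynomial time from $\tilde O(d/\epsilon)$ examples.*
- *If $\alpha<2/k$, no statistical query algorithm does so with complexity polynomial in $d$ and $1/\epsilon$.*

**Proof.** The first claim follows from Theorems 3 and 4. For the second, let $\Pi_j$ consist of the allowed posteriors with Bayes class $j$. For all $c\le1/k$ close enough to $1/k$, we have $u+c(e_1-e_2)\in\Pi_1$ and $u-c(e_1-e_2)\in\Pi_2$. Apply Theorem 6(b). ∎

The obstruction is computational. On both sides of the threshold, minimizing the empirical 0–1 loss over linear classifiers succeeds with polynomially many examples. For $k=2$ the threshold equals $1$, which explains why the efficient regime has no binary counterpart.

## 6 Conclusion

Simple non-uniform noise preserves the line from the clean posterior to the uniform distribution. Removing the predicted direction from the squared error learns this line at the noise-free rate, without modelling the noise or assuming separable classes. The line gives the Bayes class above confidence $2/k$, and efficient statistical query algorithms cannot lower this threshold.

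Our efficient algorithms require features or a kernel that approximate the posterior. For general networks, and for the parameter estimate in Theorem 5, the guarantees are statistical only. Three questions remain open: whether the factor $e^B$ in Remark 1 can be made polynomial, what happens at exactly $\alpha=2/k$, and how the loss (3) behaves when all layers of a network are trained. We report no experiments.
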